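\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PR}{\Pi^{\mathrm{R}}}
\newcommand{\PX}{\Pi^{\mathrm{X}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Conditional validity and the VC dimension of unions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A distribution-free set predictor can be valid in each cell of a finite partition,
  but for continuous objects it cannot be both informative and valid given the test object.
  This paper determines what is possible in between, for an arbitrary family of overlapping categories.
  Suppose the error probability must be at most $\epsilon$ in every category of probability at least $\delta$.
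  The minimax enlargement of prediction sets caused by this requirement is of order $\min\{1,\sqrt{s/(\epsilon n)}\}$,
  where $n$ is the size of the calibration set
  and $s$ is the VC dimension of the unions of at most $\lceil1/\delta\rceil$ categories.
  This holds for all $\delta\le1/20$, including $\delta=0$,
  to within universal constants under exchangeability
  and to within logarithmic factors for i.i.d.\ data.
  The rate is attained by an inductive conformal predictor defined by a linear program.
  For $\delta=0$ we also give a necessary and sufficient condition
  for the enlargement to vanish under a given distribution of the objects.
\end{abstract}

\section{Introduction}

Conformal predictors (Vovk et al., 2005) guarantee a preset probability of error on average over test objects.
Their users usually want more:
the guarantee should survive when attention is restricted to the women, or to the patients over sixty,
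or to any other category of interest.
Vovk (2012) settled the two extreme cases.
If the categories form a finite partition,
a conditional version of the inductive conformal predictor (ICP) is valid in each of them.
If all measurable sets are categories,
every valid predictor is uninformative outside the atoms of the distribution of objects
(see also Lei and Wasserman, 2014).
Our subject is the general case.
For which families of categories can exact conditional validity be had,
how many examples does it take, and how much larger do the prediction sets become?

The closest earlier work is by Barber et al.\ (2021).
They require validity in those members of a family $\G$ whose probability is at least $\delta>0$.
They construct a valid predictor that is nearly efficient in a location model
when the VC dimension of $\G$ is much less than $\delta n/\log^2n$,
and they prove impossibility when $\G$ shatters almost all sets of $2n+2$ objects.
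A factor of about $\delta^{-1}\log^2n$ separates the two results,
and the positive one says nothing about $\delta=0$.
Besides, the negative one concerns predictors valid under \emph{exchangeability},
and so does not cover those valid only under \emph{randomness}, i.e., for i.i.d.\ examples.

Gibbs et al.\ (2025) use quantile regression to achieve exact validity
when the indicators of the categories span a space of finite dimension, which should be small compared with $n$;
their guarantees for infinite-dimensional classes contain an error term.
Aldirawi and Guo (2026) treat finitely many overlapping categories for more general losses.
Approximate coverage given the training set is studied by Jung et al.\ (2023), Areces et al.\ (2024), and Duchi (2025).

We show that the problem is governed by a different parameter,
the VC dimension $s$ of the \emph{unions} of at most $\lceil1/\delta\rceil$ categories
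(of all finite unions if $\delta=0$).
Making a good set predictor provably valid in all categories enlarges its predictions by
\[
  \min\left\{1,\sqrt{s/(\epsilon n)}\right\}
\]
in order of magnitude, where $\epsilon$ is the significance level.
The upper and lower bounds hold for each family separately.
The parameter $s$ therefore does for conditional validity what the VC dimension does for classification.

Section~\ref{sec:predictor} extends conditional ICPs to overlapping categories.
The main result, Theorem~\ref{thm:main}, is stated in Section~\ref{sec:price}
and proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.
In Section~\ref{sec:mu} the worst case over distributions of objects is replaced by a fixed distribution;
one consequence is that exact validity in \emph{all} half-spaces, however improbable,
is asymptotically free whenever the objects have a density.
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open.
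The classical inequalities that we use are collected in Appendix~\ref{app:tools}.

\section{Conditional ICPs with overlapping categories}
\label{sec:predictor}

Examples $z=(x,y)$ belong to $\mathbf{Z}=\mathbf{X}\times\mathbf{Y}$,
a product of measurable spaces with measurable singletons.
Let $\G$ be a family of measurable subsets of $\mathbf{X}$, called \emph{categories}, at least one of which is nonempty.
To ensure measurability we assume that some countable subfamily has the same traces as $\G$ on every finite set;
all families mentioned below have this property.
We regard the proper training set, and everything computed from it, as fixed.
The calibration set is $z_1,\ldots,z_n$ and the test example is $z_N$, where $N:=n+1$.
Upper case letters denote random examples.
A \emph{set predictor} $\Gamma$ maps $(z_1,\ldots,z_n,x_N)$, and possibly internal random numbers,
to a subset of $\mathbf{Y}$ in a jointly measurable way.
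We write $\Gamma$ for this subset too.

Fix $\epsilon\in(0,1/2]$ and $\delta\in[0,1]$.
We call $\Gamma$ \emph{$(\G,\delta)$-valid under randomness} if, for all i.i.d.\ $Z_1,\ldots,Z_N$
and all $G\in\G$ with $\Prob(X_N\in G)\ge\delta$,
\begin{equation}\label{eq:valid}
  \Prob(Y_N\notin\Gamma\;\&\;X_N\in G)\le\epsilon\Prob(X_N\in G).
\end{equation}
It is \emph{$(\G,\delta)$-valid under exchangeability} if the same is true for all exchangeable $Z_1,\ldots,Z_N$.

Our predictor is determined by a measurable \emph{nonconformity measure} $S:\mathbf{Z}\to[0,\infty)$
and a parameter $\eta\in[0,1]$.
Given $z_1,\ldots,z_N$, let $N_G$ be the number of $i$ with $x_i\in G$.
A vector $e\in[0,1]^N$ is \emph{feasible} if
\begin{equation}\label{eq:feasible}
  \sum_{i:x_i\in G}e_i\le\epsilon\bigl((1-\eta)N_G+\eta\delta N\bigr)
  \qquad\text{for all }G\in\G.
\end{equation}
Only finitely many of these constraints are distinct, and $e=0$ satisfies them.
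Among the feasible vectors maximizing $\sum_iS(z_i)e_i$,
let $e(z_1,\ldots,z_N)$ be the one of smallest Euclidean norm.
It is unique, and so permuting the examples permutes its components.
It is measurable, being a semialgebraic function of the scores for each of the finitely many possible systems of constraints.
With $\tau$ distributed uniformly on $(0,1]$ independently of the data, set
\begin{equation}\label{eq:predictor}
  \Gamma^S:=\bigl\{y\mid e_N(z_1,\ldots,z_n,(x_N,y))<\tau\bigr\}.
\end{equation}
In words, each category has a budget of errors, and the budgets are spent on the strangest examples.

\begin{proposition}\label{prop:valid}
  For all $\G$, $S$, and $\eta$, the predictor $\Gamma^S$ is $(\G,\delta)$-valid under exchangeability.
\end{proposition}
\begin{proof}
  The left-hand side of (\ref{eq:valid}) equals
  \[
    \E\bigl(e_N1_G(X_N)\bigr)=\frac1N\E\sum_{i:X_i\in G}e_i
    \le\epsilon\bigl((1-\eta)\Prob(X_N\in G)+\eta\delta\bigr).
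    \qedhere
  \]
\end{proof}

Two properties describe the shape of $\Gamma^S$.
First, $S(z_i)=0$ implies $e_i=0$,
since setting $e_i$ to zero preserves feasibility and the objective and can only reduce the norm.
Second, if changing the test label changes the test score from $a$ to $a'$ and the solution from $e$ to $e'$,
then adding the two optimality inequalities gives $(a'-a)(e'_N-e_N)\ge0$.
Hence $\Gamma^S$ is a sublevel set of $S(x_N,\cdot)$, as for an ordinary ICP.

\begin{remark}
  If $\G$ is a partition, $S>0$, and $\eta=0$,
  then $\Gamma^S$ is the smoothed form of the conditional ICP of Vovk (2012).
  With equalities in (\ref{eq:feasible}) and $\eta=0$,
  we obtain the dual of the quantile regression used by Gibbs et al.\ (2025),
  whose randomization we also follow.
  Passing to inequalities is essential for infinite families.
  For the half-lines and distinct objects on the real line,
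  equalities force $e_i=\epsilon$ for all $i$, and the predictor ignores the data.
\end{remark}

Linear programs of this kind describe all predictors valid under exchangeability.
For any $\Gamma$ and $z_1,\ldots,z_N$, let $e_i^\Gamma$ be the probability that $\Gamma$ errs on $z_i$
when it receives the other $n$ examples in random order.
If $\Gamma$ is $(\G,\delta)$-valid under exchangeability,
applying (\ref{eq:valid}) to a random permutation of $z_1,\ldots,z_N$ gives
\begin{equation}\label{eq:profile}
  \sum_{i:x_i\in G}e_i^\Gamma\le\epsilon N_G
  \qquad\text{whenever }N_G\ge\delta N.
\end{equation}
We measure the size of prediction sets by a probability measure $\Lambda$ on $\mathbf{Y}$.
The next proposition extends to arbitrary $\G$ the Neyman--Pearson optimality of conformal predictors
(Hoff, 2023; Tibshirani et al., 2026).

\begin{proposition}\label{prop:optimal}
  Let $\delta=\eta=0$, let $P$ have a positive conditional density $p(y\mid x)$ with respect to $\Lambda$,
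  and let $S(x,y):=1/p(y\mid x)$.
  Then $\Gamma^S$ minimizes $\E\Lambda(\Gamma)$ under $P^N$
  among all predictors that are $(\G,0)$-valid under exchangeability.
\end{proposition}
\begin{proof}
  We have
  $\E\Lambda(\Gamma)=\E\bigl(S(Z_N)1_{\{Y_N\in\Gamma\}}\bigr)=N^{-1}\E\sum_iS(Z_i)(1-e_i^\Gamma)$,
  and $e^\Gamma$ is feasible by (\ref{eq:profile}).
\end{proof}

\section{The price of conditional validity}
\label{sec:price}

We wish to separate the cost of guaranteeing validity from the cost of learning to predict well.
Suppose, therefore, that the proper training set has produced a \emph{base predictor}:
a measurable set $B\subseteq\mathbf{Z}$ with sections $B(x)\subseteq\mathbf{Y}$.
Its object conditional probability of error under a distribution $P$ is
\[
  \pi(x):=P(Y\notin B(x)\mid X=x).
\]
Say that $P$ \emph{fits} $B$ if $\epsilon/2\le\pi(X)\le\epsilon$ almost surely.
In this case $B$ needs no correction, and it is not grossly conservative.
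A valid predictor, however, must protect itself against other distributions,
and we ask how much it loses by doing so.
(Section~\ref{sec:upper} also covers distributions that do not fit $B$.)

Take $\mathbf{Y}=[0,1]$ with the Lebesgue measure $\Lambda$.
The \emph{price of validity under randomness} is
\begin{equation}\label{eq:price}
  \PR_n:=\sup_B\;\inf_\Gamma\;\sup_{P\text{ fits }B}\;
  \E\bigl(\Lambda(\Gamma)-\Lambda(B(X_N))\bigr),
\end{equation}
where the expectation is under $P^N$ and $\Gamma$ ranges over all predictors that are $(\G,\delta)$-valid under randomness.
Requiring validity under exchangeability instead defines $\PX_n$.
Clearly $\PR_n\le\PX_n$.

For $k\in\{1,2,\ldots,\infty\}$, let $\U_k$ consist of all finite unions of at most $k$ categories, including the empty union.
Let $s_k\ge1$ be the VC dimension of $\U_k$.
With $1/0:=\infty$, put
\[
  s:=s_{\lceil1/\delta\rceil},
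  \qquad
  \rho:=\min\left\{1,\sqrt{\frac{s}{\epsilon N}}\right\}.
\]
From now on $c$ and $C$ are positive universal constants, which may change from line to line.

\begin{theorem}\label{thm:main}
  For every family $\G$ and all $\epsilon\in(0,1/2]$, $\delta\in[0,1/20]$, and $n\ge1$,
  \begin{gather}
    c\rho\le\PX_n\le C\rho,
    \label{eq:main-X}\\
    \frac{c\rho}{\ln^2(2+\epsilon N)}\le\PR_n\le C\rho.
    \label{eq:main-R}
  \end{gather}
  If $\delta=0$ or $s=\infty$, we also have
  \begin{equation}\label{eq:main-0}
    \PR_n\ge\frac{c\rho}{2+\ln(1/\rho)}.
  \end{equation}
  The upper bounds are attained by predictors of the form (\ref{eq:predictor}).
\end{theorem}

Under either assumption, the price tends to zero if and only if $s<\infty$.
Under exchangeability, the number of examples needed to bring it below a small $t$ is of exact order $s/(\epsilon t^2)$.
For $\delta=0$ this remains true under randomness to within a factor of $\ln^2(1/t)$,
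so that the dependence on $\G$ and $\epsilon$ is again exact.

\section{Efficiency of conditional ICPs}
\label{sec:upper}

In this section $\mathbf{Y}$ and $\delta\in[0,1]$ are arbitrary.
We use $\eta:=0$ if $\delta=0$, in which case $s$ need not be known, and $\eta:=\rho$ otherwise.

\begin{proposition}\label{prop:upper}
  Let $S=0$ on $B$ and $1\le S\le2$ outside $B$.
  Then $\Gamma^S\supseteq B(X_N)$ and, for i.i.d.\ examples with any distribution $P$,
  \begin{equation}\label{eq:added}
    \Prob\bigl(Y_N\in\Gamma^S\setminus B(X_N)\bigr)
    \le C\epsilon\rho+2\E(\pi(X)-\epsilon)^+.
  \end{equation}
  If $S$ is the indicator of the complement of $B$, then
  \begin{equation}\label{eq:changed}
    \Prob\bigl(\Gamma^S\ne B(X_N)\bigr)
    \le C\rho+\frac4\epsilon\E\operatorname{dist}\bigl(\pi(X),[\epsilon/2,\epsilon]\bigr).
  \end{equation}
\end{proposition}

Since $\Lambda(\mathbf{Y})=1$, the upper bounds in Theorem~\ref{thm:main}
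follow from (\ref{eq:changed}) and Proposition~\ref{prop:valid}.
With the indicator score, the predictor outputs either $B(X_N)$ or the whole of $\mathbf{Y}$.
In regression it is more natural to let $S$ increase from 1 to 2 with the distance from $y$ to an interval $B(x)$.
Then $\Gamma^S$ is a wider interval, and (\ref{eq:added}) bounds the probability of the added part.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
  The inclusion holds because a zero score implies $e_N=0$.
  Let $b_i:=1_{\{Z_i\notin B\}}$.
  Define $R(b)$ as the minimum of $\sum_i(b_i-e_i)$ over feasible $e\le b$, and let $e^\circ$ attain it.
  The vector $e$ used by $\Gamma^S$ satisfies $e\le b$ and
  \[
    \sum_i(b_i-e_i)\le\sum_iS(Z_i)(b_i-e_i)\le\sum_iS(Z_i)(b_i-e_i^\circ)\le2R(b).
  \]
  The left-hand side of (\ref{eq:added}) is $\E(b_N-e_N)$,
  and so by symmetry it is at most $2\E R(b)/N$.

  Condition on the objects $x_1,\ldots,x_N$.
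  For finitely supported weights $\lambda_G\ge0$ write
  \[
    |\lambda|:=\sum_G\lambda_G,\qquad
    h_i:=\sum_G\lambda_G1_G(x_i),\qquad
    g_i:=\min\{1,h_i\}.
  \]
  Use the $\lambda_G$ as Lagrange multipliers for (\ref{eq:feasible}).
  The minimum of $b_i-e_i+h_ie_i$ over $e_i\in[0,b_i]$ is $b_ig_i$,
  and so linear programming duality gives
  \begin{equation}\label{eq:dual}
    R(b)=\sup_\lambda\Bigl(\sum_ib_ig_i-\epsilon(1-\eta)\sum_ih_i-\epsilon\eta\delta N|\lambda|\Bigr).
  \end{equation}
  The $b_i$ are independent Bernoulli variables with means $\pi(x_i)$.
  Represent them as $1_{\{\xi_i\le\pi(x_i)\}}$ with independent uniform $\xi_i$,
  and set $\tilde b_i:=1_{\{\xi_i\le\epsilon\}}$.
  As $0\le g_i\le1$, (\ref{eq:dual}) implies
  \begin{equation}\label{eq:coupling}
    \E R(b)\le\E R(\tilde b)+\sum_i(\pi(x_i)-\epsilon)^+.
  \end{equation}
  Thus (\ref{eq:added}) will follow once we show that $\E R(\tilde b)\le C\kappa$, where $\kappa:=\epsilon\rho N$.
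  If $\rho=1$ this is clear from $R(\tilde b)\le\sum_i\tilde b_i$.
  Assume $\rho<1$, so that $\kappa=\sqrt{s\epsilon N}$.

  For a positive integer $m$ let
  \[
    V_m:=\sup_{|\lambda|\le m}\sum_i(\tilde b_i-\epsilon)g_i\ge0.
  \]
  Apply symmetrization (\ref{eq:sym}) and then, for fixed $\tilde b$,
  Lemma~\ref{lem:unions} below to the objects with $\tilde b_i=1$.
  This gives
  \begin{equation}\label{eq:V}
    \E V_m\le C\E\sqrt{s_m\textstyle\sum_i\tilde b_i}\le C\sqrt{s_m\epsilon N}.
  \end{equation}
  If $\delta=0$, then (\ref{eq:dual}) and $h_i\ge g_i$ show that $R(\tilde b)\le\lim_mV_m$.
  Since $s_m\le s$, the required bound follows by monotone convergence.

  If $\delta>0$, let $k:=\lceil1/\delta\rceil$ and let $j$ range over $1,2,4,8,\ldots$\,.
  Now $\epsilon\eta N=\kappa$, and (\ref{eq:dual}) gives
  \[
    R(\tilde b)
    \le\kappa+\sup_\lambda\Bigl(\sum_i(\tilde b_i-\epsilon)g_i-\frac{\kappa|\lambda|}k\Bigr)
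    \le2\kappa+\sup_j\,(V_{2jk}-\kappa j);
  \]
  for the second inequality, consider separately $|\lambda|\le k$ and $jk<|\lambda|\le2jk$.
  By (\ref{eq:V}) and (\ref{eq:blumer}),
  \[
    \E V_{2jk}\le C\kappa\sqrt{j\log_2(6j)}\le\kappa j/2+C\kappa.
  \]
  Changing one $\tilde b_i$ changes $V_m$ by at most 1,
  so the variance of $V_m$ is at most $\epsilon N$ by the Efron--Stein inequality.
  Using $(u-a)^+\le u^2/(4a)$ for $a>0$, and $\epsilon N\le\kappa^2$, we obtain
  \[
    \E R(\tilde b)
    \le C\kappa+\sum_j\E\bigl(V_{2jk}-\E V_{2jk}-\kappa j/2\bigr)^+
    \le C\kappa+\sum_j\frac{\epsilon N}{2\kappa j}
    \le C\kappa.
  \]
  This proves (\ref{eq:added}).

  For the indicator score, all labels outside $B(X_N)$ lead to the same linear program,
  and so they are included in $\Gamma^S$ or excluded together.
  Let $a(x):=\Prob(\Gamma^S\ne B(x)\mid X_N=x)$.
  Given $X_N$, the set $\Gamma^S$ is independent of $Y_N$,
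  so the left-hand side of (\ref{eq:added}) equals $\E(a(X)\pi(X))$.
  Now (\ref{eq:changed}) follows from $a\epsilon/2\le a\pi+(\epsilon/2-\pi)^+$.
\end{proof}

Unions enter through the lemma that we postponed.
A truncated positive combination of categories is a Lipschitz function of an average of unions,
with a Lipschitz constant that does not depend on the total weight.
Here and below $\sigma_1,\sigma_2,\ldots$ are independent uniform signs.

\begin{lemma}\label{lem:unions}
  For all objects $x_1,\ldots,x_r$ and every positive integer $m$,
  \[
    \E\sup_{|\lambda|\le m}\sum_{i=1}^r\sigma_i\min\Bigl\{1,\sum_G\lambda_G1_G(x_i)\Bigr\}\le C\sqrt{s_mr}.
  \]
\end{lemma}
\begin{proof}
  Given $\lambda$, draw $m$ sets independently,
  each equal to $G$ with probability $\lambda_G/m$ and empty with the remaining probability.
  Their union belongs to $\U_m$ and contains $x_i$ with probability $\phi(h_i)$, where
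  \[
    \phi(h):=1-(1-h/m)^m,\qquad h\in[0,m].
  \]
  Hence $(\phi(h_i))_{i\le r}$ lies in the convex hull of the vectors $(1_U(x_i))_{i\le r}$, $U\in\U_m$.
  The function $\phi$ is strictly increasing, and $\phi'\ge1/3$ on $[0,1]$
  (for $m\ge2$ because $(1-1/m)^{m-1}\ge1/3$).
  Therefore $\Phi(v):=\min\{1,\phi^{-1}(v)\}$ is 3-Lipschitz on $[0,1]$,
  and $\min\{1,h_i\}=\Phi(\phi(h_i))$.
  By contraction (\ref{eq:contraction}), the expectation in the lemma is at most
  $3\E\max_{U\in\U_m}\sum_i\sigma_i1_U(x_i)$.
  Now apply (\ref{eq:vc}).
\end{proof}

The idea of forming random unions in order to exploit the VC dimension of the union closure
was used, with an entropy argument, by Brakensiek and Guruswami (2025) in their work on sparsifying codes.

\begin{remark}
  Enlarging the predictions throughout each category that has too many errors can be much more wasteful than (\ref{eq:predictor}).
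  Suppose many categories share a small core, and all their excess errors lie in it.
  Treating them one by one affects their whole union,
  whereas a correction inside the core already satisfies (\ref{eq:feasible}).
\end{remark}

\begin{remark}
  The condition $\pi\ge\epsilon/2$ is not needed for $s/\epsilon$ to be the critical sample size.
  Suppose only that $\pi\le\epsilon$.
  Independently for each example, replace $B(x)$ by $\emptyset$ with probability $t\epsilon$
  and by $\mathbf{Y}$ with probability $t(1-\epsilon)$, treating this choice as part of the label.
  The new conditional probability of error lies in $[t\epsilon,\epsilon]$.
  By the last paragraph of the proof of Proposition~\ref{prop:upper},
  the resulting valid predictor differs from $B(X_N)$ with probability at most $t+C\rho/t$,
  which is $C\sqrt\rho$ for $t=\sqrt\rho$.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

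All lower bounds in Theorem~\ref{thm:main} come from one construction.
Let $k':=\lfloor1/(20\delta)\rfloor\ge1$, with $k':=\infty$ if $\delta=0$.
Put $s':=s_{k'}$ and $\rho':=\min\{1,\sqrt{s'/(\epsilon N)}\}$.
For $\delta=0$ we have $s'=s$.
For $\delta>0$ we have $\lceil1/\delta\rceil\le80k'$, and so $s\le Cs'$ by (\ref{eq:blumer}).
In either case $\rho'\ge c\rho$.

Let $M\subseteq\mathbf{X}$ be a set of finite size $m\le s'$ shattered by $\U_{k'}$; we choose $m$ later.
Shattering converts validity in categories into validity at most points of $M$, in the following way.
Suppose a probability measure $\mu$ on $M$ and real numbers $w_x$ satisfy
$\sum_{x\in G\cap M}w_x\le0$ for all $G\in\G$ with $\mu(G)\ge\delta$.
Then the set $A:=\{x\in M\mid w_x>0\}$ satisfies
\begin{equation}\label{eq:A}
  \mu(A)\le1/20,\qquad\text{and }A=\emptyset\text{ if }\delta=0.
\end{equation}
Indeed, $A$ is the union of at most $k'$ nonempty traces $G\cap M$.
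The sum of $w_x$ over each of them is positive, so each has $\mu(G)<\delta$.

The base predictor is $B(x):=\{0\}$, which has length zero.
For $\pi\in[0,1]^M$, let $P_\pi$ be the distribution under which $X$ is uniform on $M$
and, given $X=x$, the label is $0$ with probability $1-\pi_x$ and uniform on $(0,1]$ otherwise.
It fits $B$ when $\pi\in[\epsilon/2,\epsilon]^M$.
Given a valid $\Gamma$, we must find such a $\pi$ for which $\E\Lambda(\Gamma)$ is large.
As before, $b_i:=1_{\{Y_i\ne0\}}$.

\begin{proof}[Proof of the lower bound in (\ref{eq:main-X})]
  Let $\Gamma$ be valid under exchangeability, let $\pi\equiv\epsilon$, and let $\ell:=\E\Lambda(\Gamma)$.
  Then
  \[
    \epsilon\ell=\Prob(Y_N\ne0\;\&\;Y_N\in\Gamma)=\frac1N\E\sum_ib_i(1-e_i^\Gamma).
  \]
  Let $N_x$ be the number of $i\le N$ with $X_i=x$, and set
  \[
    D_x:=\sum_{i:X_i=x}(b_i-\epsilon),\qquad w_x:=\sum_{i:X_i=x}(e_i^\Gamma-\epsilon).
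  \]
  By (\ref{eq:profile}) we can apply (\ref{eq:A}) to the empirical distribution of the objects,
  obtaining $\sum_{x\in A}N_x\le N/20$.
  For $x\notin A$, the sum of $b_i(1-e_i^\Gamma)$ over the examples with object $x$
  is nonnegative and is at least $D_x-w_x\ge D_x$.
  Hence
  \begin{equation}\label{eq:lower-X}
    \epsilon N\ell\ge\E\sum_{x\in M}D_x^+-\E\sum_{x\in A}D_x^+.
  \end{equation}

  If $\epsilon(1-\epsilon)N<1$, take $m=1$.
  Then $A=\emptyset$ and $\E D_x^+=\E D_x^-\ge\epsilon N(1-\epsilon)^N$,
  so that $\ell\ge\exp(-2\epsilon N)\ge\exp(-4)$.

  Otherwise take $m:=\min\{s',\lfloor\epsilon(1-\epsilon)N\rfloor\}\ge\min\{s',\epsilon N/4\}$.
  Each $D_x$ is a sum of $N$ independent centered variables bounded by 1,
  and its variance is $v:=\epsilon(1-\epsilon)N/m\ge1$.
  Thus $\E D_x^4\le3v^2+v\le4v^2$, and H\"older's inequality gives
  \[
    \E D_x^+=\tfrac12\E|D_x|\ge\tfrac12v^{3/2}(\E D_x^4)^{-1/2}\ge\sqrt v/4.
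  \]
  Given the objects, $D_x^2$ has mean $\epsilon(1-\epsilon)N_x$.
  By the Cauchy--Schwarz and Jensen inequalities,
  \[
    \E\sum_{x\in A}D_x^+\le\Bigl(\frac N{20}\E\sum_{x:N_x>0}\frac{D_x^2}{N_x}\Bigr)^{1/2}\le m\sqrt{v/20}.
  \]
  As $1/4-1/\sqrt{20}>1/40$, (\ref{eq:lower-X}) yields
  \[
    \ell\ge\frac{m\sqrt v}{40\epsilon N}=\frac1{40}\sqrt{\frac{(1-\epsilon)m}{\epsilon N}}\ge c\rho'.
    \qedhere
  \]
\end{proof}

Under randomness (\ref{eq:profile}) is not available.
A predictor may, for example, pool the evidence from all of $M$ to test whether $\pi\equiv\epsilon$,
which is easier than estimating $\pi$.
We defeat such tests by matching moments, a method of Lepski et al.\ (1999);
for its combination with Chebyshev polynomials see Wu and Yang (2019).

\begin{proof}[Proof of the lower bounds in (\ref{eq:main-R}) and (\ref{eq:main-0})]
  Let $\Gamma$ be valid under randomness.
  Let $f_x\in[0,1]$ be the length of $\Gamma$ at the test object $x$, averaged over the internal random numbers,
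  and let $f:=m^{-1}\sum_{x\in M}f_x$.
  These are functions of the calibration set, and the expected length under $P_\pi$ is $\E_\pi f$.
  The probability of error given $X_N=x$ is at least $\pi_x(1-\E_\pi f_x)$.
  Apply (\ref{eq:A}) with $\mu$ uniform and $w_x:=\Prob(Y_N\notin\Gamma\mid X_N=x)-\epsilon$.
  For every $\pi\in(0,1]^M$ we obtain
  \begin{equation}\label{eq:pointwise}
    \E_\pi f_x\ge1-\epsilon/\pi_x
  \end{equation}
  for all but at most $m/20$ points $x\in M$, and for all $x\in M$ if $\delta=0$.

  Let $L$ be a positive integer, let $t:=1/(4L^2)$, and let $\nu_0,\nu_1$ be as in Lemma~\ref{lem:moments} below.
  For $r\in(0,1/2]$ and $j\in\{0,1\}$, define the $j$th prior by $\pi_x:=\epsilon(1+ru_x)$,
  where the $u_x$ are independent with distribution $\nu_j$.
  Under prior 0, $P_\pi$ always fits $B$.
  Under prior 1, on average at least half of the points have $\pi_x=\epsilon(1+rt)$.
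  By (\ref{eq:pointwise}), the mean of $\E_\pi f$ under prior 1 is therefore at least
  \[
    \Bigl(\frac12-\frac1{20}\Bigr)\frac{rt}{1+rt}\ge\frac{r}{16L^2}.
  \]

  Next we bound the total variation distance between the two resulting distributions of the calibration set.
  The objects have the same distribution in both cases, and so do the labels given the objects and the $b_i$.
  Given the objects, the $b_i$ attached to different points of $M$ are independent.
  If a point occurs $q$ times, its $q$ bits have, under prior $j$, the density
  \[
    \int\prod_{i=1}^q\Bigl(1+ru\frac{b_i-\epsilon}{1-\epsilon}\Bigr)\nu_j(du)
    =\sum_{I\subseteq\{1,\ldots,q\}}\Bigl(\int u^{|I|}\nu_j(du)\Bigr)\prod_{i\in I}\frac{r(b_i-\epsilon)}{1-\epsilon}
  \]
  with respect to $q$ Bernoulli trials with parameter $\epsilon$.
  The products on the right are orthogonal and have squared norms $(r^2\epsilon/(1-\epsilon))^{|I|}$.
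  The moments of $\nu_0$ and $\nu_1$ agree up to order $L$ and differ by at most 2 afterwards.
  So the total variation distance at this point is at most
  $\bigl(\sum_{l>L}\binom ql(r^2\epsilon/(1-\epsilon))^l\bigr)^{1/2}$.
  Sum over the points and average over the objects,
  using Jensen's inequality and $\E\binom ql=\binom nlm^{-l}\le(n/m)^l/l!$.
  If
  \[
    \theta:=\frac{\epsilon nr^2}{(1-\epsilon)m}\le1,
  \]
  the overall distance is at most $m(\sum_{l>L}\theta^l/l!)^{1/2}\le m\theta^{(L+1)/2}$.
  Since $0\le f\le1$, some $P_\pi$ that fits $B$ has
  \begin{equation}\label{eq:lower-R}
    \E_\pi f\ge\frac r{16L^2}-m\theta^{(L+1)/2}.
  \end{equation}

  For (\ref{eq:main-R}) take $m:=\min\{s',\lceil\epsilon N\rceil\}$ and $r:=\rho'/2$.
  Then $\epsilon N\rho'^2\le m$, whence $\theta\le1/2$.
  Also $m\le2+\epsilon N$ and $\rho'\ge(2+\epsilon N)^{-1/2}$.
  For $L:=\lceil C\ln(2+\epsilon N)\rceil$ with $C$ large enough,
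  the second term in (\ref{eq:lower-R}) is at most half of the first, and (\ref{eq:main-R}) follows.

  If $s=\infty$, then $s'=\infty$.
  Take $r=1/2$ and $L=3$, and let $m\to\infty$.
  The right-hand side of (\ref{eq:lower-R}) tends to $1/288$, which proves (\ref{eq:main-0}) in this case.

  Finally, let $\delta=0$, $m:=\min\{s,\lceil\epsilon N\rceil\}$, $\beta:=2+\ln(1/\rho)$, and $\alpha:=\rho/\beta$.
  Let $P$ correspond to $\pi\equiv\epsilon$.
  Fix $x\in M$ and obtain $Q$ from $P$ by raising $\pi_x$ alone to $\epsilon(1+\alpha)$.
  By (\ref{eq:pointwise}), $\E_Qf_x\ge\alpha/2$.
  We have $dQ/dP=1+\zeta$, where $\E_P\zeta=0$, $|\zeta|\le\alpha$, and $\E_P\zeta^2\le2\epsilon\alpha^2/m$.
  As $|\beta\zeta|\le1$,
  \[
    \E_P(1+\zeta)^\beta\le\E_P\exp(\beta\zeta)\le1+\beta^2\E_P\zeta^2\le1+2\epsilon\rho^2/m\le1+2/N.
  \]
  H\"older's inequality now gives
  \[
    \alpha/2\le(1+2/N)^{n/\beta}(\E_Pf_x)^{1-1/\beta}\le3(\E_Pf_x)^{1-1/\beta}.
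  \]
  Hence $\E_Pf_x\ge(\rho/(6\beta))^{1+1/(\beta-1)}\ge c\rho/\beta$,
  because $\rho^{1/(\beta-1)}\ge1/3$ and $(6\beta)^{1/(\beta-1)}\le12$.
  Averaging over $x$ completes the proof of (\ref{eq:main-0}).
\end{proof}

It remains to construct the two priors.

\begin{lemma}\label{lem:moments}
  Let $L$ be a positive integer and $t:=1/(4L^2)$.
  There are finitely supported probability measures $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{t\}$
  that have the same first $L$ moments and satisfy $\nu_1(\{t\})\ge1/2$.
\end{lemma}
\begin{proof}
  Let $T_L$ be the Chebyshev polynomial of degree $L$,
  and let $0=u_0>\cdots>u_L=-1$ be the points with $T_L(1+2u_j)=(-1)^j$.
  By Lagrange's formula, every polynomial $F$ of degree at most $L$ satisfies $F(t)=\sum_ja_jF(u_j)$,
  where $a_j:=\prod_{i\ne j}(t-u_i)/(u_j-u_i)$ has the sign $(-1)^j$.
  In particular, $\sum_ja_j=1$ and, since $1+2t\le\cosh(1/L)$,
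  \[
    W:=\sum_ja_j^+\le\sum_j|a_j|=T_L(1+2t)\le\cosh1<2.
  \]
  Let $\nu_0$ give mass $a_j^+/W$ to $u_j$,
  and let $\nu_1$ give mass $a_j^-/W$ to $u_j$ and mass $1/W$ to $t$.
\end{proof}

\begin{remark}
  The same proofs apply to binary classification with $B(x)=\{0\}$.
  Replace the uniform distribution on $(0,1]$ by the unit mass at 1;
  the lower bounds then refer to the probability that $\Gamma$ contains the label 1.
\end{remark}

\section{Validity for a given distribution of objects}
\label{sec:mu}

When $s=\infty$ the price does not vanish in the worst case,
but it may still vanish for the distribution of objects at hand.
Let $\delta=0$ and fix a probability measure $\mu$ on $\mathbf{X}$.
Define $\PR_n(\mu)\le\PX_n(\mu)$ by restricting the inner supremum in (\ref{eq:price}) to $P$ with marginal $\mu$.
Validity is still required under all distributions.
For independent $X_1,X_2,\ldots\sim\mu$, set
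\begin{align*}
  \iota_j&:=\Prob(\text{some category contains $X_{j+1}$ but none of }X_1,\ldots,X_j),\\
  \gamma&:=\limsup_{j\to\infty}\frac1j\E\max_{G\in\U_1}\sum_{i=1}^j\sigma_i1_G(X_i).
\end{align*}
The sequence $\iota_j$ decreases to a limit $\iota$, the \emph{probability of isolation}.
The condition $\gamma=0$ is the usual Rademacher form of the Glivenko--Cantelli property of $\G$ under $\mu$.

\begin{theorem}\label{thm:mu}
  If $\iota=\gamma=0$, then $\PX_n(\mu)\to0$ as $n\to\infty$,
  and this is achieved by the predictor of Proposition~\ref{prop:upper} with the indicator score,
  which does not depend on $\mu$.
  Conversely, for every $n$,
  \begin{equation}\label{eq:mu}
    \PR_n(\mu)\ge\max\{(1-\epsilon)\iota,\gamma\}.
  \end{equation}
\end{theorem}

Thus there are exactly two obstacles to efficiency, and they are the same under randomness and exchangeability.
If $\G$ consists of all Borel sets in a separable metric space, $\iota$ is the total mass of the non-atoms,
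and the term $(1-\epsilon)\iota$ corresponds to Proposition~4 of Vovk (2012), with the same constant $1-\epsilon$.

\begin{proof}
  Suppose $\iota=\gamma=0$.
  By (\ref{eq:coupling}) and the first and last paragraphs of the proof of Proposition~\ref{prop:upper},
  it suffices to show that $\E R(\tilde b)/N\to0$, the expectation now being over the objects as well.
  Fix $j\ge1$ and let $n\ge j$.
  Call an index $i\le N$ \emph{shallow} if $X_i$ belongs to a category with $N_G<N/(2j)$.
  Such a category contains fewer than $n/(2j)$ of the other $n$ objects,
  and so a random selection of $j$ of them avoids it with probability at least $1/2$.
  It follows that each index is shallow with probability at most $2\iota_j$.

  Let $V:=\max_{G\in\U_1}\sum_{i:X_i\in G}(\tilde b_i-\epsilon)\ge0$ and $t:=2jV/(\epsilon N)$.
  Put $e_i:=0$ for shallow $i$ and $e_i:=\tilde b_i/(1+t)$ for the other $i$.
  This vector is feasible.
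  Indeed, categories with $N_G<N/(2j)$ contain only shallow indices,
  and for the remaining ones $\sum_{i:X_i\in G}\tilde b_i\le\epsilon N_G+V\le(1+t)\epsilon N_G$.
  Hence $\E R(\tilde b)/N\le2\iota_j+\E t$.
  By (\ref{eq:sym}), (\ref{eq:contraction}), and $\gamma=0$, we have $\E t\to0$ as $N\to\infty$.
  Now let $j\to\infty$.

  For (\ref{eq:mu}) we use resampling from a much larger sample, as Barber et al.\ (2021) do.
  Let $B(x):=\{0\}$.
  Under $P$, let $X\sim\mu$ and, independently,
  let $Y$ be $0$ with probability $1-\epsilon$ and uniform on $(0,1]$ otherwise.
  Let $\Gamma$ be valid under randomness and have expected length $\ell$ under $P$.
  Generate $Z_1,\ldots,Z_K$ from $P$, and let $e_i$ be the probability that $\Gamma$ errs on $Z_i$
  when its calibration set is drawn from $Z_1,\ldots,Z_K$ with replacement.
  Validity under the empirical distribution means that
  \begin{equation}\label{eq:empirical}
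    \sum_{i:X_i\in G}(e_i-\epsilon)\le0\qquad\text{for all }G\in\G.
  \end{equation}
  Among $N$ indices drawn with replacement a repetition has probability at most $N^2/K$,
  and distinct indices yield i.i.d.\ examples from $P$.
  Therefore
  \[
    \frac1K\E\sum_{i=1}^Kb_i(1-e_i)\le\epsilon\ell+\frac{N^2}K.
  \]
  We bound the left-hand side from below in two ways.
  With probability $\iota_{K-1}\ge\iota$, independently of $b_i$,
  some category contains $X_i$ and no other object of the sample,
  and then $e_i\le\epsilon$ by (\ref{eq:empirical}).
  This gives the bound $\epsilon(1-\epsilon)\iota$.
  Next, (\ref{eq:empirical}) implies
  \[
    \sum_ib_i(1-e_i)\ge\max_{G\in\U_1}\sum_i(b_i-\epsilon)1_G(X_i).
  \]
  Among centered distributions on $[-\epsilon,1-\epsilon]$,
  the one concentrated at the endpoints maximizes the mean of every convex function.
  Replacing the $b_i-\epsilon$ one at a time by $\epsilon\sigma_i$
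  therefore cannot increase the expected maximum.
  Letting $K\to\infty$, we obtain $\ell\ge(1-\epsilon)\iota$ and $\ell\ge\gamma$.
\end{proof}

\section{Examples}
\label{sec:examples}

For $\delta=0$ the parameter $s$ has a simple description.
A finite set is shattered by $\U_\infty$ if and only if each of its points
belongs to a category containing none of the others.
So $s_\infty$ is the star number of Hanneke and Yang (2015) with the empty set as center;
Brakensiek and Guruswami (2025) call it non-redundancy and also use this equivalence.
It never exceeds the dimension of the linear span of the indicators of the categories.
Nor does it exceed the number of nested subfamilies needed to cover $\G$,
since two nested categories cannot isolate different points.
Table~\ref{tab:examples} gives $s$ for some standard families.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lll}
  Categories & $\delta$ & $s$\\
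  \hline
  cells of a partition into $K$ sets & $\ge0$ & $\min\{K,\lceil1/\delta\rceil\}$\\
  $\{x_j\le a\}$ and $\{x_j\ge a\}$ in $\mathbb{R}^d$, all $j$ and $a$ & $0$ & $2d$\\
  intervals in $\mathbb{R}$ & $>0$ & $2\lceil1/\delta\rceil$\\
  half-planes & $>0$ & $2\lceil1/\delta\rceil+1$\\
  half-spaces in $\mathbb{R}^d$, $d\ge4$ & $>0$ & of order $(d/\delta)\ln(1/\delta)$\\
  balls, boxes, or half-spaces in $\mathbb{R}^d$, $d\ge2$ & $0$ & $\infty$\\
  \hline
\end{tabular}
\end{center}
\caption{The parameter $s$ for $\delta\le1/20$.
  The fourth row is due to Blumer et al.\ (1989), and the lower bound in the fifth to Csik\'os et al.\ (2019).}
\label{tab:examples}
\end{table}

The second row covers every category obtained by thresholding a single attribute.
Its linear span has infinite dimension and its categories can be arbitrarily improbable.
Nevertheless, exact validity in all of them costs no more, in order of magnitude,
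than validity in the cells of a partition into $2d$ sets.
The table also shows that the VC dimension of $\G$ divided by $\delta$ is not a substitute for $s$.
For thresholds $s\le2d$ however small $\delta$ is,
while for half-spaces in four or more dimensions there is an extra factor of $\ln(1/\delta)$.

Theorem~\ref{thm:mu} distinguishes between the families in the last row.
All three have finite VC dimension, and so $\gamma=0$ by (\ref{eq:vc}).
Suppose $\mu$ has a density.
For balls and boxes $\iota=1$, and the price is at least $1-\epsilon$ for all $n$.
For half-spaces, $\iota_j$ is the probability that a new object falls outside the convex hull of $j$ earlier ones.
Almost every object is interior to the convex hull of the support of $\mu$,
and so eventually belongs to the convex hull of the sample.
Hence $\iota=0$, and the price of exact validity in all half-spaces tends to zero.

\section{Conclusion}
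\label{sec:conclusion}

Whether a family of categories admits efficient conditionally valid prediction is a combinatorial question about its unions.
Under exchangeability, a calibration set much larger than $s/\epsilon$ makes validity nearly free,
and a smaller one forces a constant enlargement in the worst case.
Assuming randomness instead reduces the minimax price by at most logarithmic factors.

We have not determined those factors exactly.
Nor do our lower bounds cover every distribution of the labels:
with smooth conditional densities, enlarging the prediction set for some objects
can be partly offset by shrinking it for others, and the net price may decay faster.
The linear program (\ref{eq:feasible}) has $O(dN)$ distinct constraints for thresholds,
but we make no claim of computational efficiency for general $\G$.
Finally, (\ref{eq:valid}) averages over the calibration set.
It is open whether $s$ also governs validity conditional on the category and the training set together.

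\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

T.~Aldirawi and W.~Guo (2026). Group-conditional conformal risk control: exact guarantees, limits, and overlapping extensions. arXiv:2611.10472.

F.~Areces, C.~Cheng, J.~Duchi, and R.~Kuditipudi (2024). Two fundamental limits for uncertainty quantification in predictive inference. \emph{Conference on Learning Theory}.

R.~F.~Barber, E.~J.~Cand\`es, A.~Ramdas, and R.~J.~Tibshirani (2021). The limits of distribution-free conditional predictive inference. \emph{Information and Inference} 10, 455--482.

A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36, 929--965.

S.~Boucheron, G.~Lugosi, and P.~Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

J.~Brakensiek and V.~Guruswami (2025). Redundancy is all you need. \emph{ACM Symposium on Theory of Computing}.

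M.~Csik\'os, N.~H.~Mustafa, and A.~Kupavskii (2019). Tight lower bounds on the VC-dimension of geometric set systems. \emph{Journal of Machine Learning Research} 20. See also arXiv:1807.07924.

J.~C.~Duchi (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

I.~Gibbs, J.~J.~Cherian, and E.~J.~Cand\`es (2025). Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society B} 87.

S.~Hanneke and L.~Yang (2015). Minimax analysis of active learning. \emph{Journal of Machine Learning Research} 16, 3487--3602.

P.~Hoff (2023). Bayes-optimal prediction with frequentist coverage control. \emph{Bernoulli} 29, 901--928.

C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth (2023). Batch multivalid conformal prediction. \emph{International Conference on Learning Representations}.

J.~Lei and L.~Wasserman (2014). Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society B} 76, 71--96.

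O.~Lepski, A.~Nemirovski, and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

R.~J.~Tibshirani, R.~F.~Barber, and A.~Ramdas (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

V.~Vovk (2012). Conditional validity of inductive conformal predictors. arXiv:1209.2673.

V.~Vovk, A.~Gammerman, and G.~Shafer (2005). \emph{Algorithmic Learning in a Random World}. Springer.

Y.~Wu and P.~Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

\endgroup

\appendix
\section{Classical inequalities}
\label{app:tools}

The first four facts below can be found in Boucheron et al.\ (2013), Chapters 3, 11, and~13.
Let $T\subseteq\mathbb{R}^r$ be bounded and nonempty.

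\emph{Symmetrization.} For independent integrable $\xi_1,\ldots,\xi_r$, independent of the signs,
\begin{equation}\label{eq:sym}
  \E\sup_{v\in T}\sum_i(\xi_i-\E\xi_i)v_i\le2\E\sup_{v\in T}\sum_i\sigma_i\xi_iv_i.
\end{equation}

\emph{Contraction.} If $\Phi_1,\ldots,\Phi_r$ are $L$-Lipschitz,
\begin{equation}\label{eq:contraction}
  \E\sup_{v\in T}\sum_i\sigma_i\Phi_i(v_i)\le L\E\sup_{v\in T}\sum_i\sigma_iv_i.
\end{equation}

\emph{VC classes.} If a family $\U$ has VC dimension $d\ge1$, then for any points $x_1,\ldots,x_r$, not necessarily distinct,
\begin{equation}\label{eq:vc}
  \E\max_{U\in\U}\sum_i\sigma_i1_U(x_i)\le C\sqrt{dr}.
\end{equation}

\emph{The Efron--Stein inequality.}
If $V$ is a square-integrable function of independent variables
and $V^{(i)}$ results from resampling the $i$th of them,
the variance of $V$ is at most $\frac12\sum_i\E(V-V^{(i)})^2$.

\emph{Unions.} By Lemma~3.2.3 of Blumer et al.\ (1989),
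the unions of $j$ members of a family of VC dimension $d\ge1$ have VC dimension at most $2dj\log_2(3j)$.
Applied to $\U_k$, this gives, for all positive integers $j$ and $k$,
\begin{equation}\label{eq:blumer}
  s_{jk}\le2s_k\,j\log_2(3j).
\end{equation}

\end{document}
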